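\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{enumerate}
\usepackage[left=2cm,right=2cm,top=2cm,bottom=2cm]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\title{Universality of the identified set in seasonal hidden Markov models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Cyc}{\mathrm{Cyc}}
\newcommand{\Ks}{K_{\mathrm{seas}}}
\newcommand{\bi}{\bar{\imath}}
\newcommand{\bj}{\bar{\jmath}}
\newcommand{\bo}{\bar{1}}
\DeclareMathOperator{\cone}{cone}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}

\begin{document}

\maketitle

\paragraph{Abstract} Touron proved that a seasonal hidden Markov model (SHMM) is identifiable up to state labelling when it is ergodic, its transition matrices are invertible and its emission distributions are linearly independent. We show that if either rank assumption is deleted, the set of parameters generating a given law can be as complicated as the periodic orbits of a dynamical system. For every compact semialgebraic relation $R$, we construct a stationary process on a finite alphabet and an integer $K$ with the following property. For all $T$ at once, the SHMM with $K$ states and period $T$ that generate the process form, up to labelling, a space homeomorphic to the space of cycles of length $T$ of $R$. We deduce three results about binary hidden Markov models with $K+1$ states, each for a suitable absolute constant $K$. The set of periods at which $K$ states suffice can be any set closed under multiples. It is undecidable, given rational parameters, whether this set is empty. Finally, no estimator is consistent for the least number of states when the period is unknown and unbounded. These results use models in which some transition probabilities vanish. With positive transition probabilities, we can still prescribe the periods up to any finite bound.

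\section{Introduction}

A hidden Markov model (HMM) describes a sequence of observations as a noisy function of an unobserved Markov chain. Whether the law of the observations determines the parameters is an old question \citep{blackwell1957,ito1992}. For a stationary chain with invertible transition matrix, the answer is positive, up to state labelling, if the emission distributions are linearly independent \citep{gassiat2016}, or merely distinct \citep{alexandrovich2016}. In a \emph{seasonal} hidden Markov model (SHMM), the transition matrices and the emission distributions are $T$-periodic functions of time. \citet{touron2018} showed that an ergodic SHMM is identifiable under two rank assumptions: at each time, the transition matrix is invertible and the emission distributions are linearly independent. From this he derived the consistency of the maximum likelihood estimator, for a known period and a known number of states. He left the selection of the number of states open.

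\paragraph{Motivation} The rank assumptions fail in natural models. Several states often share one emission distribution, for instance to obtain non-geometric sojourn times. If only the occurrence of rain is recorded, linear independence fails as soon as there are three states. One may hope that some weaker structure survives in such cases.
\begin{itemize}
\item The parameters generating a given law might form a simple set. For an HMM in which exactly two states share an emission distribution, they form a connected planar region \citep{weiss2015}.
\item The period of the smallest model might be related to the period of the observations, or at least be bounded in terms of the number of states.
\item The least number of states might be computable from the law, and estimable from the data.
\end{itemize}
We show that none of these holds for SHMM in general, even when the observations are stationary.

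\paragraph{Our contribution} Our main result, Theorem \ref{theo-main}, starts from an arbitrary compact semialgebraic relation $R$, for example the graph of a polynomial map of a cube. It produces one stationary law whose $K$-state representations of period $T$ are parametrized by the $T$-periodic orbits of $R$, for every $T$. There are two versions. In the first, the observations are binary and all of Touron's identifiability assumptions hold except linear independence. In the second, they all hold except invertibility. The competing models are subject to no restriction.

The integer $K$ depends only on the dimension of $R$ and on the number and degrees of its defining polynomials. This gives three consequences with a \emph{fixed} number of states. The possible sets of periods are exactly the sets closed under multiples (Theorem \ref{theo-periods}). When the period is free, the least number of states is not computable (Theorem \ref{theo-undec}) and has no consistent estimator (Theorem \ref{theo-est}).

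The closest earlier results concern models that do not depend on time. Counterexamples to identifiability without the rank assumptions are given by \citet{alexandrovich2016}. \citet{kiefer2014} proved that minimizing a probabilistic automaton is NP-hard, and \citet{liu2026} that deciding the existence of a positive realization of given order is complete for the existential theory of the reals. \citet{zubia2026} proved hardness results for the identifiability of HMM, and placed the problems they consider in PSPACE. All these problems are decidable. Universality theorems are known for nonnegative matrix factorizations \citep{shitov2016} and nested polytopes \citep{dobbins2019}. There, one instance encodes one semialgebraic set, and the size of the instance grows with that set. Here one law encodes a whole dynamical system, whose time is the time of the hidden chain, so that a model of fixed size can carry out a computation of unbounded length. We know of no earlier result of this kind for seasonal models.

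Two ideas in the proof are borrowed. The description of hidden Markov representations by invariant cones goes back to \citet{heller1965}; see also \citet{benvenuti2004}. Storing a real variable in a simplex squeezed between two polytopes comes from the work on nonnegative factorizations \citep{arora2012,shitov2016}.

\paragraph{Outline} Section \ref{sec2} fixes the notation, records what the two rank assumptions imply together, and proves the universality theorem. Section \ref{sec3} applies it to the period and to the number of states, and then treats positive transition probabilities.

\section{Universality result}\label{sec2}

\subsection{Model description}

Let $\mathsf{Y}$ be a finite alphabet. An SHMM with $K$ states and period $T$ is a parameter $\theta=(\pi,Q(t),\nu_{k,t})$. Here $\pi$ is a probability vector on $\{1,\dots,K\}$, the $Q(t)$ are stochastic matrices, the $\nu_{k,t}$ are probability distributions on $\mathsf{Y}$, and $Q(t)$ and $\nu_{k,t}$ are $T$-periodic in $t\geq1$. The hidden chain starts from $X_1\sim\pi$ and moves from $X_t$ to $X_{t+1}$ according to $Q(t)$. Given the chain, the observations $Y_t$ are independent with distributions $\nu_{X_t,t}$. We say that $\theta$ \emph{generates} the law of $(Y_t)_{t\geq1}$. The period need not be the least one, and an HMM is the case $T=1$. For a law $\PP$ and a word $w$, we write $\PP(w)$ for the probability that the observations begin with $w$.

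A \emph{relabelling} of $\theta$ is a parameter $(\pi_{\sigma_1(k)},Q_{\sigma_t(k)\sigma_{t+1}(l)}(t),\nu_{\sigma_t(k),t})$, where $(\sigma_t)$ is a $T$-periodic sequence of permutations. It generates the same law. The \emph{identified set} is
$$\Theta_{K,T}(\PP):=\{\text{SHMM with $K$ states and period $T$ that generate }\PP\}\,/\,\text{relabelling}.$$
It is the quotient of a compact subset of a Euclidean space by a finite group, hence a compact Hausdorff space. The \emph{order at period $T$} and the \emph{seasonal order} of $\PP$ are
$$K_T(\PP):=\min\{K:\Theta_{K,T}(\PP)\neq\emptyset\},\qquad \Ks(\PP):=\min_{T\geq1}K_T(\PP).$$

\subsection{Identifiability}

The identifiability assumptions of \citet{touron2018} can be grouped as follows.
\begin{enumerate}[({A}1)]
\item Every $Q(t)$ is invertible.
\item Every $Q(t)$ is irreducible, the matrix $Q(1)\cdots Q(T)$ is primitive, and $\pi$ is its stationary distribution.
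\item For every $t$, the distributions $\nu_{1,t},\dots,\nu_{K,t}$ are linearly independent.
\end{enumerate}
We use his Theorem 1 in the form given by its proof, in which the laws of the whole processes are compared: \emph{if $\theta$ has $K$ states and period $T$, satisfies (A1)--(A3) and generates $\PP$, then $\Theta_{K,T}(\PP)$ is a single point.} It implies that, under these assumptions, seasonality is of no help in describing a stationary process.

\begin{prop}\label{prop-hom}
If a stationary law $\PP$ is generated by an SHMM with $K$ states satisfying (A1)--(A3), then it is generated by an HMM with $K$ states. Hence $K_T(\PP)\leq K$ for every $T$.
\end{prop}

\begin{proof}
The parameter shifted by one time step also generates $\PP$. So there are permutations $\sigma_t$ with $\nu_{k,t+1}=\nu_{\sigma_t(k),t}$ and $Q_{kl}(t+1)=Q_{\sigma_t(k)\sigma_{t+1}(l)}(t)$. Let $\rho_t=\sigma_1\circ\dots\circ\sigma_{t-1}$. By induction, $\nu_{k,t}=\nu_{\rho_t(k),1}$ and $Q_{kl}(t)=Q_{\rho_t(k),\,\sigma_1^{-1}\rho_{t+1}(l)}(1)$. Thus $(\rho_t(X_t),Y_t)_{t\geq 1}$ is an HMM.
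\end{proof}

\subsection{Universality}

Consider a relation
\begin{equation}\label{eq-R}
R=\bigcup_{i=1}^I\bigcap_{j=1}^J\left\{(x,x')\in[0,1]^d\times[0,1]^d:F_{ij}(x,x')\geq0\right\},
\end{equation}
where the $F_{ij}$ are real polynomials of degree at most $\delta$. We call $(d,I,J,\delta)$ its \emph{format}. After rescaling, every compact semialgebraic relation has this form \citep[Theorem 2.7.2]{bochnak1998}. The space of its \emph{cycles of length $T$} is
$$\Cyc_T(R):=\left\{(x(t))_{t\in\mathbb{Z}}:\ x(t+T)=x(t)\text{ and }(x(t),x(t+1))\in R\text{ for all }t\right\}.$$

\begin{theo}\label{theo-main}
Let $R$ be as in \eqref{eq-R}. In each of the two cases (a) and (b) below, there are an integer $K$ and a finite alphabet $\mathsf{Y}$, depending only on the format of $R$, and a law $\PP$ with the following properties.
\begin{enumerate}[1.]
\item The law $\PP$ is generated by a stationary HMM, with $K+1$ states in case (a) and $K+5$ states in case (b). No SHMM with fewer than $K$ states generates $\PP$.
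\item For every $T\geq1$, the identified set $\Theta_{K,T}(\PP)$ is homeomorphic to $\Cyc_T(R)$.
\item Every element of $\Theta_{K,T}(\PP)$ has a representative that satisfies (A2) and:
\begin{enumerate}[(a)]
\item Assumption (A1). In this case $\mathsf{Y}=\{0,1\}$, and the emission probabilities are positive and constant in time.
\item Assumption (A3).
\end{enumerate}
\item If the $F_{ij}$ have rational coefficients, the HMM in 1 has rational parameters, which can be computed from them. If the coefficients depend continuously on a parameter in a compact interval, the construction can be made so that every $\PP(w)$ does too.
\end{enumerate}
\end{theo}

The proof takes the rest of this section. We first define linear operators that will describe $\PP$. The states of any $K$-state model turn out to generate, at each time, cones of a rigid shape with one free vector $u(t)$. The transition probabilities are then nonnegative exactly when $u$ follows the relation $R$.

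\subsubsection{A normal form for cycles}

Given an involution $i\mapsto\bi$ of $\{1,\dots,n\}$ without fixed points, let
$$U:=\{u\in[0,1]^n:u_i+u_{\bi}=1\text{ for all }i\}.$$

\begin{lem}\label{lem-normal}
There are an integer $n$, such an involution, a subset $\mathcal{I}\subset\{1,\dots,n\}$ stable under it, an injective map $\tau:\mathcal{I}\to\{1,\dots,n\}$ commuting with it and satisfying $1\in\mathcal{I}\setminus\tau(\mathcal{I})$, and $n\times n$ matrices $a^1,\dots,a^M$ with $M\geq1$, such that the following holds. For every $T$, the space $\Cyc_T(R)$ is homeomorphic to the set $\mathcal{U}_T$ of $T$-periodic sequences $(u(t))_{t\in\mathbb{Z}}$ in $U$ satisfying, for all $t$,
\begin{align}
u_{\tau(i)}(t+1)&=u_i(t)\qquad(i\in\mathcal{I}),\label{eq-delay}\\
\sum_{i,j=1}^na^r_{ij}\,u_i(t)\,u_j(t+2)&\geq0\qquad(1\leq r\leq M).\label{eq-bilin}
\end{align}
For a given format, only the entries of the $a^r$ depend on the coefficients of the $F_{ij}$. They do so continuously, and they are computable rationals when these coefficients are rational.
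\end{lem}

\begin{proof}
Divide each $F_{ij}$ by one plus the sum of the absolute values of its coefficients, so that $|F_{ij}|\leq1$ on the cube. For $F\in[-1,1]$, the number $\max(0,-F)$ is the only $s\in[0,1]$ such that $s+F\geq0$ and $s(s+F)\leq0$. Put $s_{ij}(t)=\max\{0,-F_{ij}(x(t),x(t+1))\}$. Then $(x(t),x(t+1))\in R$ if and only if $\prod_i\sum_js_{ij}(t)\leq0$. So $\Cyc_T(R)$ is homeomorphic to the set of $T$-periodic sequences $\zeta(t)=(x(t),s(t))$ in a cube that satisfy finitely many polynomial inequalities in $(\zeta(t),\zeta(t+1))$. Their degrees are at most $\delta'=\max(\delta+1,I,2)$.

Let $\xi(t)\in[0,1]^N$ list the nonconstant monomials $\xi_\gamma(t)=\zeta(t)^\gamma$ of degree at most $\delta'$. Such lists are characterized by the equations $\xi_\gamma(t)\xi_{\gamma'}(t)=\xi_{\gamma+\gamma'}(t)$, each of which we write as two inequalities. The previous inequalities become affine in $\xi(t)$ and affine in $\xi(t+1)$.

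Let $u(t)$ consist of the three vectors $\xi(t),\xi(t-1),\xi(t-2)$ and of their complements to $1$, so that $n=6N$. Let the index $1$ belong to the first vector. Let $\tau$ send the first vector to the second and the second to the third, and likewise for the complements. A sequence in $U$ has this form exactly when it satisfies \eqref{eq-delay}. Now $u(t)$ contains $\xi(t)$, while $u(t+2)$ contains both $\xi(t)$ and $\xi(t+1)$. Hence each of our inequalities states that a function, affine in $u(t)$ and affine in $u(t+2)$, is nonnegative. Since $u_1+u_{\bo}=1$ on $U$, this function can be written as a bilinear form.
\end{proof}

\subsubsection{Construction of the operators}

For a vector $b$ and a linear form $\alpha$, we write $b\alpha$ for the operator $z\mapsto\alpha(z)b$. Inequalities between vectors are coordinatewise.

\paragraph{Cones} Let $V_0,V_1,\dots,V_M$ be copies of $\R^{n+1}$, each with basis $e_0,\dots,e_n$ and dual basis $e_0^*,\dots,e_n^*$. Let $W$ be their direct sum. The indices $i,j$ run over $\{1,\dots,n\}$, and we identify $v\in\R^n$ with $\sum_iv_ie_i$. For $u,v\geq0$, put $\ell_u:=e_0^*-\sum_iu_ie_i^*$ and
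\begin{align*}
C(u)&:=\cone\{e_0,\ e_i+u_ie_0\}=\{z:\ z_i\geq0\text{ for all }i,\ \ell_u(z)\geq0\},\\
D(v)&:=\cone\{e_0+v,\ e_i\}=\{z:\ z_0\geq0,\ z_i\geq v_iz_0\text{ for all }i\}.
\end{align*}
The cones $C(u)$ will lie in $V_0$, and the cones $D(v)$ in $V_1,\dots,V_M$.

Fix $L\geq(n/2+1)\max_{r,i,j}|a^r_{ij}|$. Define $S:V_0\to V_0$, $\Gamma_r:V_0\to V_r$ and $\Lambda_r:V_r\to V_0$, for $1\leq r\leq M$, by
\begin{align*}
Se_0&=e_0,& Se_i&=e_{\tau(i)}\text{ if }i\in\mathcal{I},\qquad Se_i=0\text{ otherwise},\\
\Gamma_re_0&=\textstyle\sum_je_j,&\Gamma_re_i&=e_0+\textstyle\sum_{j\neq i}e_j,\\
\Lambda_re_0&=-L(n/2)^2e_0,&\Lambda_re_i&=\textstyle\sum_j(a^r_{ij}+L)(e_0+e_{\bj}).
\end{align*}
Let $\Psi:W\to W$ have these blocks, all its other blocks being zero.

\begin{lem}\label{lem-cones}
Let $u,u',v\in[0,1]^n$.
\begin{enumerate}[1.]
\item $SC(u)\subset C(u')$ if and only if $u'_{\tau(i)}\leq u_i$ for all $i\in\mathcal{I}$.
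\item $\Gamma_rC(u)\subset D(v)$ if and only if $v\leq u$.
\item If $u,v\in U$, then $\Lambda_rD(v)\subset C(u)$ if and only if $\sum_{i,j}a^r_{ij}v_iu_j\geq0$.
\end{enumerate}
\end{lem}

\begin{proof}
We test the generators. For 1, the only nontrivial images are $S(e_i+u_ie_0)=e_{\tau(i)}+u_ie_0$ with $i\in\mathcal{I}$. For 2, $\Gamma_re_0$ always lies in $D(v)$, and $\Gamma_r(e_i+u_ie_0)=e_0+u_ie_i+(1+u_i)\sum_{j\neq i}e_j$ does so exactly when $v_i\leq u_i$. For 3, $\Lambda_re_i\in C(u)$ because $e_0+e_j\in C(u)$ for all $j$. The last $n$ coordinates of $\Lambda_r(e_0+v)$ are nonnegative. Since $\ell_u(e_0+e_{\bj})=u_j$ and $\sum_iv_i=\sum_ju_j=n/2$, the value of $\ell_u$ at this vector is $\sum_{i,j}a^r_{ij}v_iu_j$.
\end{proof}

\paragraph{Test vectors and test forms} Let $\mathcal{G}\subset W$ consist of
$$e_0,\quad e_0+e_i,\quad e_0+e_i+e_{\bi}\quad\text{in }V_0,\qquad\qquad e_i,\quad e_0+\textstyle\sum_je_j\quad\text{in each }V_r,\ r\geq1.$$
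Let $\mathcal{H}\subset W^*$ consist of all the coordinate forms, together with the forms $e_i^*+e_{\bi}^*-e_0^*$ on each $V_r$ with $r\geq1$. The set $\mathcal{G}$ contains a basis of $W$. Pair this basis with the coordinate forms, and pair every other element of $\mathcal{G}$ or $\mathcal{H}$ with $0$. This gives a finite family $(g_s,h_s)_{s\in\mathcal{S}}$ in which all elements of $\mathcal{G}$ and $\mathcal{H}$ occur, and for which $\sum_sg_sh_s$ is invertible on $W$.

Add a basis vector $e_s$ for each $s\in\mathcal{S}$, and one more basis vector $e_\diamond$:
$$V:=W\oplus\bigoplus_{s\in\mathcal{S}}\R e_s\oplus\R e_\diamond.$$
The \emph{blocks} of $V$ are $V_0,\dots,V_M$ and the lines $\R e_s$ and $\R e_\diamond$. Let $\Pi_B$ be the projection on the block $B$. Forms and operators defined on a block are extended by zero. Let $\mu\in V^*$ be the sum of all coordinates.

\paragraph{Emission operators} We define operators $(E_y)_{y\in\mathsf{Y}}$ on $V$, and the integer $K$.
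\begin{enumerate}[(a)]
\item Let $\mathsf{Y}=\{0,1\}$, $E_1=\sum_Bc_B\Pi_B$ and $E_0=\Id-E_1$, where the $c_B$ are distinct rationals in $(0,1)$. Let $K=\dim V$.
\item Let $\mathsf{Y}$ index the following operators: all the $\Pi_B$; the operators $e_0e_i^*$ and $(e_0+e_i)e_i^*$ on $V_0$; the operators $e_ie_0^*$ and $e_ie_i^*$ on each $V_r$ with $r\geq1$. They are linearly independent. Let $K=|\mathsf{Y}|$.
\end{enumerate}
In both cases, put $E=\sum_yE_y$ and $m=\mu E$. Note that $m(e_s)=m(e_\diamond)=1$.

\paragraph{Transition operator} For $\lambda,\varepsilon>0$, define $\Phi_0$ and $\Phi$ on $V$ by
$$\Phi_0z=\Psi z+\sum_sh_s(z)e_s\quad(z\in W),\qquad\Phi_0e_s=g_s+\lambda e_s,\qquad\Phi_0e_\diamond=\varepsilon\sum_se_s,$$
$$\Phi:=\varepsilon\Phi_0+e_\diamond(\mu-\varepsilon m\Phi_0).$$
We choose $\lambda$ and then $\varepsilon$ so that
\begin{equation}\label{eq-Phi}
m\Phi=\mu,\qquad\Phi\text{ is invertible},\qquad e_\diamond^*(\Phi z)>0\text{ for all }z\geq0,\ z\neq0.
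\end{equation}
The first property always holds. The third holds for small $\varepsilon$, since $e_\diamond^*\Phi=\mu-\varepsilon m\Phi_0$. For the second, let $\Phi_1$ be the restriction of $\Phi_0$ to $W\oplus\bigoplus_s\R e_s$. Its determinant is $\lambda^{|\mathcal{S}|}\det(\Psi-\lambda^{-1}\sum_sg_sh_s)$, which is nonzero for small $\lambda$. If $\Phi z=0$, then $\mu(z)=0$ and $\Phi_0z=0$. Hence $z=z'-\mu(z')e_\diamond$, with $z'$ in the domain of $\Phi_1$ and $\Phi_1z'=\varepsilon\mu(z')\sum_se_s$. For small $\varepsilon$ this forces $z=0$.

The constants $L,\lambda,\varepsilon$ can be taken rational. They can be found by search when the $a^r$ are rational, and chosen once for all when the $a^r$ range over a compact set.

\subsubsection{Frames}

A \emph{frame} is a family $(b_k,\alpha_k,\nu_k)_{1\leq k\leq K}$, with $b_k\in V$, $\alpha_k\in V^*$ and $\nu_k$ a probability distribution on $\mathsf{Y}$, such that
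\begin{equation}\label{eq-frame}
\mu(b_k)=1\quad\text{for all }k,\qquad E_y=\sum_{k=1}^K\nu_k(y)\,b_k\alpha_k\quad\text{for all }y.
\end{equation}
We call the indices $k$ its states. Applying $\mu$ and summing over $y$ gives $\sum_k\alpha_k=m$.

\begin{lem}\label{lem-frame}
\begin{enumerate}[1.]
\item In a frame, each $b_k\alpha_k$ is nonzero and supported in one block. A block $\R e$ of dimension one carries exactly one state, with $b_k=e$ and $\alpha_k=e^*$. In case (a), $(b_k)$ is a basis of $V$ with dual basis $(\alpha_k)$. In case (b), the matrix $(\nu_k(y))$ is invertible.
\item Suppose that $h(b_k)\geq0$ and $\alpha_k(g)\geq0$ for all $k$, $h\in\mathcal{H}$ and $g\in\mathcal{G}$. Then there are vectors $u\leq\hat u$ and $v^r\leq\hat v^r$ in $[0,1]^n$ such that the $b_k$ generate $C(u)$ in $V_0$ and $D(v^r)$ in $V_r$, while the inequalities $\alpha_k\geq0$ define $C(\hat u)$ in $V_0$ and $D(\hat v^r)$ in $V_r$. These vectors determine the frame, up to the order of its states.
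\item For all $u,v^1,\dots,v^M\in[0,1]^n$, there is a frame in which the cones $C(u)$ and $D(v^r)$ are both generated by the $b_k$ and defined by the $\alpha_k$. It depends continuously on these vectors, and it is rational when they are.
\end{enumerate}
\end{lem}

\begin{proof}
\emph{Case (a).} We have $\sum_kb_k\alpha_k=\Id$ with $K=\dim V$, so $(b_k)$ and $(\alpha_k)$ are dual bases. Then $E_1b_k=\nu_k(1)b_k$. Thus $b_k$ lies in a block $B$ and $\nu_k(1)=c_B$. This proves 1.

Under the hypothesis of 2, the $b_k$ are nonnegative, and each $g\in\mathcal{G}$ is a nonnegative combination of them. In $V_0$, the vector $e_0$ shows that some $b_k$ equals $e_0$. The vector $e_0+e_i$ shows that some $b_k$ is a positive multiple of $e_i+u_ie_0$, with $u_i\geq0$. This accounts for all $n+1$ states of the block. So they generate $C(u)$, and $e_0+e_i\in C(u)$ gives $u_i\leq1$. In $V_r$, each $e_i$ is among the $b_k$. The remaining one is a positive multiple of some $e_0+v^r$ with $v^r\geq0$, and $e_0+\sum_je_j\in D(v^r)$ gives $v^r_i\leq1$. Thus 2 holds with $\hat u=u$ and $\hat v^r=v^r$. For 3, take the normalized generators, their dual basis, and $\nu_k(1)=c_B$.

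\emph{Case (b).} The $K$ operators $E_y$ are independent and lie in the span of the $K$ operators $b_k\alpha_k$. So the latter form a basis of the span of the $E_y$, and $(\nu_k(y))$ is invertible. A block diagonal operator of rank one is supported in one block. Hence each $V_r$, $r\geq 0$, carries $2n+1$ states, and each line carries one. On a line, $\mu(b_k)=1$ and $\sum_k\alpha_k=m$ determine $b_k$ and $\alpha_k$. This proves 1.

Assume the hypothesis of 2. In particular, $b_k\geq0$ for all $k$. On $V_0$, the $E_y$ span the matrices supported on row $0$ and on the diagonal. So a state $b\alpha$ of this block is of one of two kinds.
\begin{itemize}
\item Some coordinate $i\geq1$ of $b$ is positive. Then $\alpha$ is a multiple of $e_i^*$, which is positive since $\alpha(e_0+e_i)\geq0$, and $b$ is a positive multiple of $e_i+u_ie_0$ with $u_i\geq0$.
\item We have $b=e_0$, with $\alpha(e_0)\geq0$ and $\alpha(e_0+e_j)\geq0$ for all $j$.
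\end{itemize}
All these matrices have a nonnegative diagonal. Therefore the emission operator $e_0e_i^*$ is a nonnegative combination of states with zero diagonal. Such states have $b=e_0$ and $\alpha(e_0)=0$, hence $\alpha(e_j)\geq0$ for all $j$. So one of them is a positive multiple of $e_0e_i^*$. To produce the diagonal of $\Pi_{V_0}$, we also need a state of the first kind for each $i$, and a state of the second kind with $\alpha(e_0)>0$. This accounts for all $2n+1$ states. Up to positive factors, they are
\begin{equation}\label{eq-listC}
e_0e_i^*,\qquad(e_i+u_ie_0)e_i^*,\qquad e_0\ell_{\hat u},
\end{equation}
where $\hat u_i\leq1$ and $\ell_{\hat u}=e_0^*-\sum_i\hat u_ie_i^*$. In this basis,
\begin{equation}\label{eq-decC}
\Pi_{V_0}=e_0\ell_{\hat u}+\sum_i(e_i+u_ie_0)e_i^*+\sum_i(\hat u_i-u_i)e_0e_i^*,\qquad(e_0+e_i)e_i^*=(e_i+u_ie_0)e_i^*+(1-u_i)e_0e_i^*.
\end{equation}
The coefficients must be nonnegative, so $u\leq\hat u$.

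On $V_r$ with $r\geq1$, the $E_y$ span the matrices supported on column $0$ and on the diagonal. A state $b\alpha$ satisfies $\alpha(e_i)\geq0$ for all $i$ and $\alpha(e_0+\sum_je_j)\geq0$. If $\alpha(e_i)>0$ for some $i\geq 1$, then $b=e_i$ and $\alpha$ is a positive multiple of $e_i^*-\hat v_ie_0^*$, with $\hat v_i\leq1$. Otherwise $\alpha$ is a positive multiple of $e_0^*$. Again all diagonals are nonnegative. So $e_ie_0^*$ is a nonnegative combination of matrices $be_0^*$ with $b\geq0$, and one of these has $b=e_i$. Counting the states needed for the diagonal of $\Pi_{V_r}$, we find that the states are, up to positive factors,
\begin{equation}\label{eq-listD}
e_ie_0^*,\qquad e_i(e_i^*-\hat v_ie_0^*),\qquad(e_0+v)e_0^*,
\end{equation}
with $v\geq0$. In this basis,
\begin{equation}\label{eq-decD}
\Pi_{V_r}=(e_0+v)e_0^*+\sum_ie_i(e_i^*-\hat v_ie_0^*)+\sum_i(\hat v_i-v_i)e_ie_0^*,\qquad e_ie_i^*=e_i(e_i^*-\hat v_ie_0^*)+\hat v_ie_ie_0^*.
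\end{equation}
Hence $v\leq\hat v$. The cones in 2 are read off from \eqref{eq-listC} and \eqref{eq-listD}.

Finally, let $0\leq u\leq\hat u\leq1$ and $0\leq v^r\leq\hat v^r\leq1$ be given. Let $N_1,\dots,N_K$ be the operators \eqref{eq-listC} and \eqref{eq-listD}, together with the projections on the lines. By \eqref{eq-decC} and \eqref{eq-decD}, we have $E_y=\sum_kc_k(y)N_k$ with unique coefficients $c_k(y)\geq0$, and $c_k:=\sum_yc_k(y)\geq1$. The only normalization that gives a frame is $\nu_k=c_k(\cdot)/c_k$ and $b_k\alpha_k=c_kN_k$ with $\mu(b_k)=1$. This proves the last claim of 2, and also 3.
\end{proof}

Given a $T$-periodic sequence of frames $(b_{k,t},\alpha_{k,t},\nu_{k,t})$, define
\begin{equation}\label{eq-Qframe}
Q_{kl}(t):=\alpha_{l,t+1}(\Phi b_{k,t}).
\end{equation}
The rows of $Q(t)$ sum to $m(\Phi b_{k,t})=\mu(b_{k,t})=1$. We call the sequence \emph{admissible} if all the $Q_{kl}(t)$ are nonnegative.

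\begin{lem}\label{lem-adm}
Up to the order of the states in each frame, the admissible $T$-periodic sequences are in bijection with $\mathcal{U}_T$. The sequence attached to $(u(t))$ consists of the frames of Lemma \ref{lem-frame}.3 with parameters $u=u(t)$ and $v^1=\dots=v^M=u(t-1)$. If the states of the lines $\R e_s$ and $\R e_\diamond$ keep the same labels at all times, then each $Q(t)$ is irreducible and $Q(1)\cdots Q(T)$ is primitive.
\end{lem}

\begin{proof}
Denote by $s$ and $\diamond$ the states of the lines, and by $k,l$ states carried by $W$. By Lemma \ref{lem-frame}.1,
$$Q_{ks}(t)=\varepsilon h_s(b_{k,t}),\qquad Q_{sl}(t)=\varepsilon\alpha_{l,t+1}(g_s),\qquad Q_{kl}(t)=\varepsilon\alpha_{l,t+1}(\Psi b_{k,t}).$$
Moreover $Q_{ss'}(t)=\varepsilon\lambda\mathbf{1}_{s=s'}$, $Q_{\diamond s}(t)=\varepsilon^2$ and $Q_{\diamond l}(t)=0$. By \eqref{eq-Phi}, the column $\diamond$ is positive as soon as the $b_{k,t}$ are nonnegative. So the sequence is admissible if and only if two conditions hold. First, every frame satisfies the hypothesis of Lemma \ref{lem-frame}.2. Second, in the notation of that lemma,
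\begin{equation}\label{eq-incl}
SC(u(t))\subset C(\hat u(t+1)),\qquad\Gamma_rC(u(t))\subset D(\hat v^r(t+1)),\qquad\Lambda_rD(v^r(t))\subset C(\hat u(t+1)).
\end{equation}

Suppose that they hold. The test vector $e_0+e_i+e_{\bi}$ gives $\hat u_i(t)+\hat u_{\bi}(t)\leq1$. The test form $e_i^*+e_{\bi}^*-e_0^*$ gives $v^r_i(t+1)+v^r_{\bi}(t+1)\geq1$. By Lemma \ref{lem-cones}.2,
$$v^r(t+1)\leq\hat v^r(t+1)\leq u(t)\leq\hat u(t).$$
Adding the coordinates $i$ and $\bi$ shows that these four vectors are equal and belong to $U$. Lemma \ref{lem-cones}.1, applied to $i$ and to $\bi$, now gives \eqref{eq-delay}. Lemma \ref{lem-cones}.3, applied to $\Lambda_rD(u(t))\subset C(u(t+2))$, gives \eqref{eq-bilin}. Hence $(u(t))\in\mathcal{U}_T$, and it determines the frames.

Conversely, let $(u(t))\in\mathcal{U}_T$. Since $u(t)\in U$, the cones $C(u(t))$ and $D(u(t-1))$ contain the test vectors, and the test forms are nonnegative on them. The inclusions \eqref{eq-incl} follow from Lemma \ref{lem-cones}. So the corresponding sequence is admissible. Different elements of $\mathcal{U}_T$ give different sequences of cones.

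Every state leads to $\diamond$ with positive probability, and $\diamond$ leads to every $s$. Every state is reached from some $s$. This is clear for the states of the lines, and for a state $l$ of $W$ it holds because $\alpha_{l,t+1}$ is nonzero and nonnegative on the spanning set $\mathcal{G}$. Hence each $Q(t)$ is irreducible, and any product of three consecutive matrices is positive.
\end{proof}

\subsubsection{The observed process}

Put $A_y=\Phi E_y$ and, for a word $w=y_1\dots y_p$, $A_w=A_{y_p}\cdots A_{y_1}$. We must show that these operators describe a stochastic process even when $R$ has no cycle. To do so, we enlarge one cone by a single ray.

\begin{lem}\label{lem-law}
There is a vector $\omega\in V$, with $\Phi E\omega=\omega$ and $m(\omega)=1$, such that
$$\PP(w):=m(A_w\omega)$$
is the law of a stationary HMM, with $K+1$ states in case (a) and $K+5$ states in case (b). This HMM satisfies statement 4 of Theorem \ref{theo-main}. The forms $mA_w$ span $V^*$. For every large enough $p$, the vectors $A_w\omega$ with $w$ of length $p$ span $V$.
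\end{lem}

\begin{proof}
Let $u^\circ_1=u^\circ_{\bo}=1$ and $u^\circ_i=1/2$ for all other $i$. Let $q=e_0+e_1+e_{\bo}\in V_0$. Since $\ell_{u^\circ}(q)=-1$,
$$C^+:=C(u^\circ)+\R_+q=\{z\in V_0:\ z_i\geq0\text{ for all }i,\ \ell_{u^\circ}(z)+\min(z_1,z_{\bo})\geq0\},$$
and $z-\min(z_1,z_{\bo})q\in C(u^\circ)$ for every $z\in C^+$. Let $\mathcal{K}\subset V$ be the direct sum of $C^+$, of the cones $D(u^\circ)\subset V_r$ and of the positive half-lines.

\paragraph{The cone $\mathcal{K}$ is invariant} It contains $\mathcal{G}$, and all the forms of $\mathcal{H}$ are nonnegative on it. By \eqref{eq-Phi}, the inclusion $\Phi\mathcal{K}\subset\mathcal{K}$ therefore reduces to the following three checks.
\begin{itemize}
\item As $\tau(\mathcal{I})$ avoids $1$ and $\bo$, we have $u^\circ_{\tau(i)}=1/2\leq u^\circ_i$. So $SC(u^\circ)\subset C(u^\circ)$. Also $Sq=e_0+e_{\tau(1)}+e_{\tau(\bo)}\in C(u^\circ)$.
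\item We have $\Gamma_rC(u^\circ)\subset D(u^\circ)$. The vector $\Gamma_rq$ has coordinate $2$ on $e_0$ and at least $2$ on each $e_i$, so it lies in $D(u^\circ)$.
\item We have $\Lambda_re_i\in C(u^\circ)$. Let $z=\Lambda_r(e_0+u^\circ)$. Since $\sum_iu^\circ_i=n/2+1$, the choice of $L$ gives $z_j\geq Ln/2$ for all $j\geq1$. Since $z_0=\sum_{j\geq1}z_j-Ln^2/4$,
$$\ell_{u^\circ}(z)+\min(z_1,z_{\bo})=\frac12\sum_{j\notin\{0,1,\bo\}}z_j+\min(z_1,z_{\bo})-\frac{Ln^2}{4}\geq0.$$
Hence $z\in C^+$.
\end{itemize}

\paragraph{The HMM} Take the frame of Lemma \ref{lem-frame}.3 with all parameters equal to $u^\circ$. For $z\in\mathcal{K}$, let $c(z)$ be the minimum of the coordinates $1$ and $\bo$ of its component in $V_0$. Then
$$E_yz=\sum_{k=1}^K\alpha_k(z-c(z)q)\,\nu_k(y)\,b_k+c(z)E_yq,$$
with nonnegative coefficients. We represent the last term by new states. In case (a), $E_yq$ is a multiple of $q$, and we add one state with $b=q/3$ and $\nu(1)=c_{V_0}$. In case (b), $E_yq$ is nonzero for five symbols $y$, and its values $q$, $e_0$, $e_0$, $e_0+e_1$, $e_0+e_{\bo}$ lie in $\mathcal{K}$. For each of these symbols we add a state with $b=E_yq/\mu(E_yq)$ and $\nu=\delta_y$.

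We obtain vectors $b_k\in\mathcal{K}$ with $\mu(b_k)=1$, and continuous functions $\gamma_k\geq0$ on $\mathcal{K}$, such that $E_yz=\sum_k\gamma_k(z)\nu_k(y)b_k$. In particular $\sum_k\gamma_k=m$ on $\mathcal{K}$. Hence $Q^\circ_{kl}:=\gamma_l(\Phi b_k)$ is a stochastic matrix, and
\begin{equation}\label{eq-hmm}
A_y\Phi b_k=\sum_lQ^\circ_{kl}\,\nu_l(y)\,\Phi b_l.
\end{equation}
The column $\diamond$ of $Q^\circ$ is positive, so $Q^\circ$ has a unique stationary distribution $\pi^\circ$. Put $\omega=\sum_k\pi^\circ_k\Phi b_k$. By \eqref{eq-hmm} and $m\Phi=\mu$, we have $\Phi E\omega=\omega$ and $m(\omega)=1$, and $m(A_w\omega)$ is the probability of $w$ in the HMM $(\pi^\circ,Q^\circ,\nu_k)$. The entries of $Q^\circ$ are obtained from the $a^r$ by rational operations and minima. The stationary distribution, being unique, depends continuously on $Q^\circ$ and is rational when $Q^\circ$ is. This gives statement 4.

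\paragraph{The spans} Let $\mathcal{V}$ be the span of the $A_w\omega$, and $\mathcal{V}'$ the span of the $mA_w$. Both are stable under each $\Phi\Pi_B$, acting on the left and on the right respectively. In case (b) this holds by definition. In case (a), both spaces are stable under $\Phi=A_0+A_1$, hence under $\Phi^{-1}$, hence under $E_1=\Phi^{-1}A_1$, and each $\Pi_B$ is a polynomial in $E_1$.

The coordinate $\diamond$ of $\omega$ is positive. Applying the operators $\Phi\Pi_B$, we find successively that $\mathcal{V}$ contains $\Phi e_\diamond$, all the $\Phi e_s$ and all the $\Phi g_s$. As $\Phi$ is invertible, $\mathcal{V}=V$. Likewise $\mathcal{V}'$ contains the forms $m\Phi\Pi_B=\mu\Pi_B$, hence $e_\diamond^*$ and all the $e_s^*$. It then contains $e_s^*\Phi\Pi_{V_r}=\varepsilon h_s\Pi_{V_r}$, so $\mathcal{V}'=V^*$. Finally, $A_w\omega=\sum_yA_{yw}\omega$. So the span obtained from the words of length $p$ increases with $p$, and it eventually equals $V$.
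\end{proof}

\subsubsection{From models to frames}

\begin{lem}\label{lem-models}
No SHMM with fewer than $K$ states generates $\PP$. The SHMM with $K$ states and period $T$ that generate $\PP$ are in bijection with the admissible $T$-periodic sequences of frames. The model attached to a sequence has emission distributions $\nu_{k,t}$, transition matrices \eqref{eq-Qframe} and initial distribution $\pi_k=\alpha_{k,1}(\omega)$. This is the stationary distribution of $Q(1)\cdots Q(T)$.
\end{lem}

\begin{proof}
For a given SHMM, let $f_{k,t}(w')$ be the probability that $Y_{t+1},Y_{t+2},\dots$ begins with the word $w'$ when the chain is started in state $k$ at time $t$.

Consider first an admissible sequence, and put $\pi_k(t)=\alpha_{k,t}(\omega)$. These numbers sum to $m(\omega)=1$. Since $\sum_k\pi_k(t)\Phi b_{k,t}=\Phi E\omega=\omega$, we have $\pi(t)Q(t)=\pi(t+1)$. The matrix $Q(1)\cdots Q(T)$ is primitive by Lemma \ref{lem-adm}, so $\pi(1)$ is its stationary distribution. Iterating the identity $A_yz=\sum_l\alpha_{l,t}(z)\nu_{l,t}(y)\Phi b_{l,t}$ shows that the model generates $\PP$, and that
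\begin{equation}\label{eq-future}
f_{k,t}(w')=m(A_{w'}\Phi b_{k,t}).
\end{equation}
By Lemma \ref{lem-law}, the model thus determines the $b_{k,t}$. By Lemma \ref{lem-frame}.1, the $b_{k,t}$ and the $\nu_{k,t}$ determine the $\alpha_{k,t}$. So the correspondence is injective.

Now take any SHMM with $K'\leq K$ states and period $T$ that generates $\PP$, and let $t$ be large. For a word $w$ of length $t-1$, let $\varphi_k(w)$ be the probability that $(Y_1,\dots,Y_{t-1})=w$ and $X_t=k$. To an operator $Z$ on $V$, attach the array
$$\iota(Z):=\big(m(A_{w'}\Phi ZA_w\omega)\big)_{w',w}.$$
By Lemma \ref{lem-law}, the linear map $\iota$ is injective and preserves rank. The Markov property gives
\begin{equation}\label{eq-three}
\iota(E_y)=\sum_{k=1}^{K'}\nu_{k,t}(y)\,f_{k,t}\otimes\varphi_k.
\end{equation}
In case (a), sum \eqref{eq-three} over $y$. The array $\iota(\Id)$ has rank $K$. So $K'=K$, the $f_{k,t}$ form a basis of its column space, and the $\varphi_k$ form a basis of its row space. In case (b), the $K$ arrays $\iota(E_y)$ are independent. So $K'=K$, and each $f_{k,t}\otimes\varphi_k$ is a nonzero element of the range of $\iota$.

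In both cases, there are unique $b_{k,t}\in V$ and $\alpha_{k,t}\in V^*$ satisfying \eqref{eq-future} and $\varphi_k(w)=\alpha_{k,t}(A_w\omega)$. Taking $w'$ empty gives $\mu(b_{k,t})=1$. By \eqref{eq-three}, $(b_{k,t},\alpha_{k,t},\nu_{k,t})$ is then a frame. The $b_{k,t}$ and the $\nu_{k,t}$ are $T$-periodic in $t$, hence so are the $\alpha_{k,t}$. We extend the frames to all $t$ by periodicity, and \eqref{eq-future} holds for all $t\geq1$.

It remains to identify $Q(t)$ and $\pi$. For fixed $t$, the $K$ functions $(y,w')\mapsto\nu_{l,t}(y)f_{l,t}(w')$ are linearly independent, because the $f_{l,t}$ are in case (a) and the $\nu_{l,t}$ are in case (b). We expand $f_{k,t}(yw')$ in two ways, by the Markov property and by the frame at time $t+1$:
$$\sum_lQ_{kl}(t)\,\nu_{l,t+1}(y)f_{l,t+1}(w')=\sum_l\alpha_{l,t+1}(\Phi b_{k,t})\,\nu_{l,t+1}(y)f_{l,t+1}(w').$$
This gives \eqref{eq-Qframe}, so the sequence is admissible. Expanding $\PP(yw')$ in the same two ways gives $\pi_l=\alpha_{l,1}(\omega)$.
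\end{proof}

\begin{proof}[Proof of Theorem \ref{theo-main}]
The integer $K$ and the alphabet depend only on $n$ and $M$, hence only on the format. Statements 1 and 4 follow from Lemmas \ref{lem-law} and \ref{lem-models}.

Relabelling a model amounts to reordering the states of its frames. So Lemmas \ref{lem-adm} and \ref{lem-models} give a bijection $\mathcal{U}_T\to\Theta_{K,T}(\PP)$, which is continuous by Lemma \ref{lem-frame}.3. Its domain is compact and its range is Hausdorff, so it is a homeomorphism. With Lemma \ref{lem-normal}, this proves 2.

Label the states so that each label stays in the same block at all times. Then (A2) holds by Lemmas \ref{lem-adm} and \ref{lem-models}. In case (a), $Q(t)$ is the transpose of the matrix of $\Phi$ between two bases, so it is invertible, and $\nu_{k,t}(1)=c_B$ for the block $B$ of $k$. In case (b), (A3) is part of Lemma \ref{lem-frame}.1. This proves 3.
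\end{proof}

\paragraph{Remarks}
\begin{itemize}
\item Taking $R=\{0,1\}^2$ gives one law whose identified set at period $T$ has exactly $2^T$ points, for every $T$. Each of these models is locally identifiable, and all have the same likelihood.
\item The theorem shows that neither (A1) nor (A3) can be deleted from Touron's theorem or from Proposition \ref{prop-hom}. It does not exclude intermediate assumptions, such as the pairwise distinct emission distributions of \citet{alexandrovich2016}. In case (a), all the states of a block share one emission distribution.
\item The value of $K$ can be read from the proof. It is large, and we have not tried to reduce it.
\end{itemize}

\section{Applications}\label{sec3}

We state the results for case (a), in which the observations are binary. Theorem \ref{theo-main} then gives
\begin{equation}\label{eq-order}
K_T(\PP)=\begin{cases}K&\text{if $R$ has a cycle of length }T,\\K+1&\text{otherwise.}\end{cases}
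\end{equation}
The proofs of Theorems \ref{theo-periods}--\ref{theo-est} apply equally to case (b). There the alphabet is larger, (A3) replaces (A1), the HMM has $K+5$ states, and the second value in \eqref{eq-order} lies between $K+1$ and $K+5$.

Two of our relations have \emph{ordinary steps} and \emph{return steps}. To force every cycle to contain a return step, we use an extra coordinate $x_0$ and a device of \citet{kari1996}. Every ordinary step is required to satisfy
\begin{equation}\label{eq-aper}
x_0\geq1/6,\qquad(x_0'-2x_0)(3x_0'-x_0)=0,
\end{equation}
while return steps put no constraint on $x_0$ and $x_0'$. No cycle consists of ordinary steps alone, since $2^a\neq3^b$ for nonnegative integers $(a,b)\neq(0,0)$. On the other hand, \eqref{eq-aper} never blocks a trajectory in $[1/6,1]$: one can double $x_0$ if $x_0\leq1/2$, and divide it by $3$ otherwise.

\subsection{The set of periods}

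A model of period $T$ also has every multiple of $T$ as a period. There is no other constraint on the periods at which a given number of states suffices.

\begin{theo}\label{theo-periods}
There is an integer $K$ with the following property. For every set $\mathcal{T}$ of positive integers that is closed under multiples, there is a stationary binary HMM with $K+1$ states whose law $\PP$ satisfies
$$K_T(\PP)=K\quad\text{for }T\in\mathcal{T},\qquad K_T(\PP)=K+1\quad\text{for }T\notin\mathcal{T}.$$
For $T\in\mathcal{T}$, the model with $K$ states can be chosen to satisfy (A1) and (A2).
\end{theo}

\begin{proof}
We store $\mathcal{T}$ in the digits of a real number, as in \citet{siegelmann1994}: let $\kappa=\sum_{j\in\mathcal{T}}2\cdot3^{-j}$. On $[0,1]^4$, with coordinates $x_0,\dots,x_3$, let $R$ be the union of the following two sets.
\begin{itemize}
\item Ordinary steps: \eqref{eq-aper} holds, $(x_1'-3x_1)(x_1'-3x_1+2)=0$, $x_2'=x_2/2$ and $x_3'=x_3$.
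\item Return steps: $x_1\geq2/3$, $x_2=x_3$, $x_1'=\kappa$, $x_2'=1$ and $x_3'=x_3$.
\end{itemize}
The format does not depend on $\mathcal{T}$, so neither does $K$.

On the middle-thirds Cantor set, exactly one of $3x_1$ and $3x_1-2$ lies in $[0,1]$, and an ordinary step shifts the ternary digits of $x_1$. Hence, after a return step and $j-1$ ordinary steps, we have $x_2=2^{1-j}$, and $x_1\geq2/3$ if and only if $j\in\mathcal{T}$. The next step can therefore be a return exactly when $j\in\mathcal{T}$ and $x_3=2^{1-j}$.

A cycle contains a return step, and $x_3$ is constant along it. So its return steps are equally spaced, and its length is a multiple of some $j\in\mathcal{T}$. Thus its length is in $\mathcal{T}$. Conversely, let $T\in\mathcal{T}$. Starting from $(1,\kappa,1,2^{1-T})$, we obtain a cycle made of $T-1$ ordinary steps and one return step. We conclude by \eqref{eq-order}.
\end{proof}

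For example, with the same $K$, there are stationary processes for which $K$ states suffice exactly when $T$ is a multiple of $365$, or exactly when $T$ is composite, or exactly when $T$ is not squarefree.

\subsection{Computation of the seasonal order}

\begin{theo}\label{theo-undec}
There is an integer $K$ for which the following problem is undecidable: given a stationary binary HMM with $K+1$ states and rational parameters, with law $\PP$, decide whether $\Ks(\PP)\leq K$. Moreover, no computable function of the parameters bounds the least $T$ such that $K_T(\PP)\leq K$ on all the instances where such a $T$ exists.
\end{theo}

\begin{proof}
There is a deterministic counter machine for which the set of inputs $j\in\mathbb{N}$ leading to a halt is undecidable \citep{minsky1967}. It has finitely many counters and instructions. Apart from the halting instruction, an instruction either increments a counter and jumps, or tests a counter for zero, decrements it if it is nonzero, and jumps according to the outcome. The input is the initial value of the first counter.

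We simulate this machine by a piecewise affine relation, in the usual way (see for instance \citealp{koiran1994}). One coordinate holds a rational code for the current instruction. A counter with value $c$ is stored in a coordinate $x=2^{-c}$. An increment is the condition $x'=x/2$. The two outcomes of a test are $x=x'=1$, and $x\leq1/2$ with $x'=2x$. The other counters are unchanged. The ordinary steps of $R_j$ are these steps, together with \eqref{eq-aper}. Its return steps go from any point with the halting code to the initial configuration with input $j$. The relation $R_j$ has rational coefficients, and its format does not depend on $j$.

Every cycle contains a return step, after which it follows the computation on input $j$. So $R_j$ has a cycle of length $T$ if and only if the machine halts on $j$, say after $H$ steps, and $H+1$ divides $T$. Theorem \ref{theo-main} computes from $j$ a rational HMM with $K+1$ states, with law $\PP_j$. By \eqref{eq-order}, $\Ks(\PP_j)\leq K$ if and only if the machine halts on $j$, and the least period is then $H+1$. A decision procedure, or a computable bound on that period, would decide whether the machine halts.
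\end{proof}

\subsection{Estimation of the seasonal order}

Under the rank assumptions, the order of an HMM can be estimated consistently \citep{lehericy2019}. Without them, and with an unknown period, this fails even in a known one-parameter family. The idea of testing whether a parameter is rational is due to \citet{cover1973}, and the topological argument is in the spirit of \citet{dembo1994}.

\begin{theo}\label{theo-est}
There are an integer $K$ and laws $(\PP_\vartheta)_{\vartheta\in[0,1]}$ of stationary binary HMM with $K+1$ states, such that each $\PP_\vartheta(w)$ is continuous in $\vartheta$ and
$$\Ks(\PP_\vartheta)=K\quad\text{if $\vartheta$ is rational},\qquad\Ks(\PP_\vartheta)=K+1\quad\text{otherwise}.$$
No sequence of estimators $\hat K_N=\hat K_N(Y_1,\dots,Y_N)$, even randomized, converges in probability to $\Ks(\PP_\vartheta)$ for every $\vartheta$. More precisely, a sequence that is consistent at every rational $\vartheta$ is inconsistent on a dense $G_\delta$ set.
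\end{theo}

\begin{proof}
Let $R_\vartheta\subset[0,1]^2$ be defined by $(x'-x-\vartheta)(x'-x-\vartheta+1)=0$. This is a rotation of the circle, and it has a cycle of length $T$ if and only if $T\vartheta$ is an integer. Theorem \ref{theo-main} and \eqref{eq-order} give the family.

The function $\psi_N(\vartheta)=\PP_\vartheta(\hat K_N=K)$ is a fixed finite linear combination of word probabilities, so it is continuous. Hence
$$G:=\bigcap_{N_0\geq1}\ \bigcup_{N\geq N_0}\{\vartheta:\psi_N(\vartheta)>1/2\}$$
is a $G_\delta$ set. If the estimators are consistent at all the rationals, then $G$ contains the rationals. By Baire's theorem, the irrational points of $G$ then form a dense $G_\delta$ set. At each of them the order is $K+1$, but $\psi_N$ does not tend to $0$.
\end{proof}

\subsection{Positive transition probabilities}

The models of Theorem \ref{theo-main} have some zero transition probabilities. This is allowed by (A1)--(A3), but the consistency theorem of \citet{touron2018} also assumes that they are positive. Under that further assumption we prove a weaker form of Theorem \ref{theo-periods}, in which only finitely many periods are excluded.

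\begin{prop}\label{prop-pos}
Let $K$ and $\mathcal{T}$ be as in Theorem \ref{theo-periods}, and let $T_0\geq1$. There is a stationary binary law with the following properties.
\begin{enumerate}[1.]
\item For every $T\in\mathcal{T}$, it is generated by an SHMM with $K$ states and period $T$ that satisfies (A1) and (A2), and whose transition and emission probabilities are all positive.
\item For $T\leq T_0$ with $T\notin\mathcal{T}$, no SHMM with $K$ states and period $T$ generates it.
\end{enumerate}
\end{prop}

\begin{proof}
Let $\PP$ be the law constructed for Theorem \ref{theo-periods}, and let $0<\eta<1$. Cut the time axis after each instant, independently with probability $\eta$, and fill the pieces with initial segments of independent copies of $\PP$. Call the resulting law $\PP_\eta$.

Consider any SHMM generating $\PP$, and let $\pi(t)$ be the distribution of $X_t$. Replace $Q(t)$ by
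$$Q_\eta(t)=(1-\eta)Q(t)+\eta\,\mathbf{1}\pi(t+1)=Q(t)\big[(1-\eta)\Id+\eta\,\mathbf{1}\pi(t+1)\big],$$
where $\mathbf{1}$ is the column of ones. The distribution of $X_t$ is unchanged. Since $\PP$ is stationary, the new model generates $\PP_\eta$. Applying this to the stationary HMM shows that $\PP_\eta$ is stationary. For the $K$-state models of Theorem \ref{theo-periods}, $\pi(t)$ is positive and periodic, and the matrix in brackets is invertible. This proves 1.

For fixed $T$, the laws generated by SHMM with $K$ states and period $T$ form a compact set for the convergence of word probabilities. If $T\notin\mathcal{T}$, this set does not contain $\PP$. As $\PP_\eta\to\PP$ when $\eta\to0$, statement 2 holds for small $\eta$.
\end{proof}

In particular, even with positive and invertible transition matrices, the least period at which $K$ states suffice to generate a stationary process is not bounded in terms of $K$.

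\section{Conclusion}

Under Touron's assumptions, the identified set of an SHMM is a point, and a stationary process gains nothing from a seasonal description. If either rank assumption is deleted, the identified sets of a single stationary law can reproduce the periodic orbits of any compact semialgebraic relation. As a result, with a fixed number of states, the set of periods is arbitrary apart from closure under multiples, and the seasonal order is neither computable nor consistently estimable. A general solution to the model selection problem for SHMM therefore needs some restriction, such as a rank assumption or a bound on the period.

Two questions remain open. We do not know the least $K$ for which Theorems \ref{theo-periods}--\ref{theo-est} hold. We also do not know whether Proposition \ref{prop-pos} holds with $T_0=\infty$.

\end{document}
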